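# Causal Independence as Noisy Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

Heckerman and Breese (1994) characterized causal independence by nested combination functions that depend on an ordering of the causes. Their proof needs an assumption that the temporal definition does not supply, and the characterization fails without it. In this paper, we drop the assumption and replace all the combination functions by addition. For every $m$ and $\delta>0$, we construct a product of $m$ finite cyclic groups such that every causally independent interaction with $m$ effect states is within total variation $\delta$ of a noisy observation of a sum of independent contributions in that group. The group does not depend on the number of causes, their states, or their probabilities. For small $\delta$, the number of cyclic factors is optimal up to a factor of about two. Zero error is attainable with polynomially many hidden states in the number of causes, but not with a bounded number.

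## 1 Introduction

The table for an effect in a belief network grows exponentially with the number of its causes. Models such as the noisy-or (Pearl, 1988) and the noisy adder avoid this growth by letting each cause make an independent contribution and combining the contributions with one commutative and associative operation. Srinivas (1993) allowed an arbitrary combination function. Zhang and Poole (1996) made a commutative and associative operation part of their definition, and built an inference algorithm on it.

Heckerman (1993) instead defined causal independence by how the effect responds when causes change one at a time. Heckerman and Breese (1994) sought to derive a functional form from this definition; see also Heckerman and Breese (1996). Their theorem provides a sequence of functions for each ordering of the causes. They treat the case in which all the functions are equal as a further restriction.

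Related results are known in complexity theory. Szegedy (1993) showed that the Boolean functions with bounded two-party communication complexity under every partition of the inputs are those computed over a fixed finite commutative monoid. Feldman et al. (2010) converted streaming computations of symmetric functions into computations that merge partial results. Their randomized version assumes order independence for each fixed random string. Li et al. (2014) and Hosseini et al. (2019) converted streaming algorithms into linear sketches, using updates that can be cancelled and randomness shared among all updates. In our setting, order independence holds only in distribution, a cause acts once and need not be reversible, and the contributions must be independent.

In this paper, we show that the temporal definition alone yields an additive representation, to any accuracy, on a hidden state space whose size is independent of the number of causes (Theorem 1). This gives an atemporal characterization (Corollary 1). Under the extra assumption used by Heckerman and Breese, we also strengthen their conclusion with no error and no hidden states (Theorem 2). Finally, we show that the number of adders in Theorem 1 has the right order, and that its error cannot be removed (Theorems 3 and 4).

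## 2 The Temporal Definition of Causal Independence

Let $c_1,\ldots,c_n$ be discrete causes, each with a distinguished state $*$. A cause in any other state is *active*. The effect $e$ takes values in a set $E$ of $m\ge2$ states. For a configuration $c$ of the causes, the row vector $p_c$ is the distribution of $e$. We write $p_*$ for this distribution when no cause is active.

The temporal definition says that when one cause changes, the distribution of the new effect depends only on that change and on the old effect. We need this only for changes out of the distinguished state. Thus, we call the interaction *causally independent* if there are stochastic $m\times m$ matrices $K_{j,a}$, with $K_{j,*}=I$, such that

$$p_c=p_*K_{\sigma1,c_{\sigma1}}\cdots K_{\sigma n,c_{\sigma n}}\tag{1}$$

for every configuration $c$ and every ordering $\sigma$. We do not require $p_*$ to be a point mass.

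Suppose for the moment that $p_*$ is concentrated on a state $e_0$. Let $e'_j$ be the effect when all causes other than $c_j$ are distinguished. Theorem 1 of Heckerman and Breese (1994) asserts that causal independence is equivalent to having, for each $\sigma$, a decomposition

$$e=f_{\sigma n}\bigl(e'_{\sigma n},\ldots f_{\sigma2}(e'_{\sigma2},e'_{\sigma1})\bigr).\tag{2}$$

Here the inner terms are the intermediate effects, and $e'_j$ is a function of $c_j$ and a noise variable $\epsilon_j$.

This equivalence fails in general. Take two binary causes. Let $e=0$ if neither is active, $e=1$ if only the first is, and $e=2$ if only the second is. If both are active, let $e$ be uniform on $\{3,4\}$. Redraw $e$ from this table after each change. Because the old effect reveals both causes, the temporal independence assertions hold for all changes. But $e'_1$ and $e'_2$ are determined by the causes, so Equation 2 would make $e$ determined by them too.

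The difficulty lies in Equation 8 of their proof, which equates the effects obtained under two orderings at the same values of the noise variables. Equation 1 equates only their distributions. We return to the stronger assumption in Section 4.

## 3 An Additive Representation of Causal Independence

Let $(M,+)$ be a finite commutative monoid, that is, a finite set with a commutative and associative operation and an identity $0$. A *representation over $M$* consists of random contributions $h_1,\ldots,h_n\in M$ and a table $R$ that assigns a distribution on $E$ to each element of $M$. The contributions are independent given $c$, the law of $h_j$ depends only on $j$ and $c_j$, and $h_j=0$ when $c_j=*$. The representation has *error $\delta$* if

$$d_{\rm TV}\bigl(p_c,\ \mathbb E[R(h_1+\cdots+h_n)\mid c]\bigr)\le\delta\quad\text{for every }c.$$

Such a representation is a nested decomposition in which every function is $+$, followed by one noisy observation. The same contributions serve for every ordering and every bracketing.

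**Theorem 1** *For every $m\ge2$ and $0<\delta<1$, there is a product $\Gamma$ of $m$ finite cyclic groups, with*

$$\log|\Gamma|=O\bigl(m^3\log m+m^2\log(1/\delta)\bigr),$$

*such that every causally independent interaction with $m$ effect states has a representation over $\Gamma$ with error $\delta$.*

The idea of the proof is to turn the product in Equation 1 into a sum of logarithms. The matrices need not commute or be invertible, however, and rounding errors accumulate as $n$ grows. We first set aside a few causes so that the rest commute. We then split the space into blocks, on each of which the product becomes negligible before the accumulated error becomes large.

### 3.1 Setting Aside a Few Causes

Let $V$ be the complex span of the vectors $p_c$. The following dimension argument is similar in spirit to the flat extensions of Curto and Fialkow (1996).

**Lemma 1** *There is a set $B$ of at most $2m-2$ causes such that the matrices $K_{j,a}$ with $j\notin B$ preserve $V$ and commute on $V$.*

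**Proof:** Say that $c$ is supported in $S$ if all its active causes lie in $S$. Let $V_S$ be the span of the corresponding vectors $p_c$. Starting with $S=\emptyset$, add a cause as long as doing so increases $\dim V_S$. This stops with $|S|\le m-1$.

For $j\notin S$, we have $V_SK_{j,a}\subseteq V_{S\cup\{j\}}=V_S$. Introducing the causes in $S$ first shows that $V_S=V$. For distinct $i,j\notin S$, Equation 1 gives $p_cK_{i,a}K_{j,b}=p_cK_{j,b}K_{i,a}$ whenever $c$ is supported in $S$. Hence these matrices commute on $V$.

It remains to treat two states of the same cause. Repeat the selection among the causes outside $S$, again starting from the empty set. We obtain $S'$ with $|S'|\le m-1$ and $V_{S'\cup\{j\}}=V_{S'}$ for all $j$ outside $B=S\cup S'$. Write $K_c$ for the product of the matrices of a configuration $c$ in index order. For $j\notin B$, there are scalars $\gamma_{c'}$ such that

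$$p_*K_{j,a}=\sum_{c'}\gamma_{c'}\,p_*K_{c'},$$

where the sum is finite and each $c'$ is supported in $S'$. Multiply on the right by $K_c$, with $c$ supported in $S$, and reorder using Equation 1. We get $p_cK_{j,a}=\sum\gamma_{c'}p_cK_{c'}$. Thus $K_{j,a}=\sum\gamma_{c'}K_{c'}$ on $V$, and the right side commutes there with every $K_{j,b}$. $\square$

Let $W\subseteq V$ be the smallest subspace that contains $p_*$ and is preserved by these matrices. We call their restrictions to $W$ the *generators*. We give $W$ and its subspaces the $\ell_1$ norm, so every generator is a contraction.

### 3.2 Estimates for Contractions

Part (a) of the next lemma is classical; see Schäffer (1970) for a sharper form.

**Lemma 2** *On a complex normed space of dimension $d$, the following hold.*

*(a) If $A$ is invertible, then $\|A^{-1}\|\le d\|A\|^{d-1}/|\det A|$.*

*(b) If all eigenvalues of a contraction $A$ are within $\alpha$ of $1$, then $\|A-I\|\le4d^2\alpha$.*

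*(c) If $A_1,\ldots,A_d$ are commuting contractions with spectral radii at most $\rho\le1$, then $\|A_1\cdots A_d\|\le6^d\rho$.*

**Proof:** (a) Choose unit vectors $b_1,\ldots,b_d$ that maximize $|\det(b_1,\ldots,b_d)|$. By Cramer's rule, every coordinate of a vector $x$ in this basis has modulus at most $\|x\|$. This is an *Auerbach basis*, and the construction also works in real spaces. The coordinates of $xA^{-1}$ are those of $x$ in the basis $b_1A,\ldots,b_dA$. Cramer's rule bounds each by $\|x\|\|A\|^{d-1}/|\det A|$.

(b) We may assume $\alpha>0$. With $t=1/(d\alpha)$, the operator

$$S=(I-t(A-I))^{-1}=\sum_{k\ge0}\frac{t^k}{(1+t)^{k+1}}A^k$$

is a contraction, and $|\det S^{-1}|\le(1+1/d)^d<3$. By (a), $t\|A-I\|=\|I-S^{-1}\|\le1+3d\le4d$.

(c) For uniform random signs $s_i$, put $C=d^{-1}\sum s_iA_i$. Expanding the power gives

$$A_1\cdots A_d=\frac{d^d}{d!}\,\mathbb E[s_1\cdots s_d\,C^d].$$

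Each $C$ is a contraction with spectral radius at most $\rho$. The Cayley–Hamilton theorem gives $\|C^d\|\le\sum_{k\ge1}\binom dk\rho^k\le2^d\rho$. Finally, $d^d/d!\le3^d$. $\square$

We also need to know that an eigenvalue close to the unit circle is comparably close to a root of unity. Karpelevich (1951) described the possible eigenvalues completely. We derive the estimate we need from the invariant polygon of Dmitriev and Dynkin (1946). From now on, $L=(2m)!$.

**Lemma 3** *Every eigenvalue $\lambda$ of a stochastic $m\times m$ matrix satisfies $|1-\lambda^L|\le8Lm^3(1-|\lambda|)$.*

**Proof:** The real case follows because $L$ is even. Otherwise, write $\lambda=r\exp(\mathrm i\phi)$, and let $P\subset\mathbb C$ be the convex hull of the entries of a right eigenvector. Then $\lambda P\subseteq P$. Since $\lambda$ is not real, $P$ is a nondegenerate polygon, with at most $m$ sides.

The support function $s$ of $P$ satisfies $s(\theta)-rs(\theta-\phi)\ge0$. Taking Fourier coefficients of this nonnegative function gives

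$$|1-r\exp(-\mathrm ik\phi)|\,|\hat s(k)|\le(1-r)\hat s(0).\tag{3}$$

The distribution $\nu=s+s''$ is a positive measure with one atom for each side, of mass equal to the length of that side. Scale $P$ so that $\nu$ has mass one. Then $\hat\nu(k)=(1-k^2)\hat s(k)$ and $\hat s(0)=1$.

The Fejér kernel $\sum_{|k|<2m}(1-|k|/2m)\exp(\mathrm ik\theta)$ is nonnegative and equals $2m$ at zero. Evaluating it at $\theta-\theta'$ and integrating against $\nu\times\nu$, we obtain

$$\sum_{|k|<2m}\Bigl(1-\frac{|k|}{2m}\Bigr)|\hat\nu(k)|^2\ge2m\sum_\theta\nu(\{\theta\})^2\ge2.$$

The term $k=0$ is $1$, and the other weights sum to $2m-1$. So $|\hat\nu(k)|\ge(2m)^{-1/2}$ for some $1\le k<2m$. For this $k$, Equation 3 yields

$$|1-\exp(\mathrm ik\phi)|\le(4m^2\sqrt{2m}+1)(1-r)\le7m^3(1-r).$$

Since $k$ divides $L$, we have $|1-\lambda^L|\le L(1-r)+7Lm^3(1-r)$. $\square$

### 3.3 Blocks and Logarithms

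Call $1-|\lambda|$ the *deficit* of an eigenvalue $\lambda$. The *weight* of a generator on an invariant subspace is its largest deficit there. Weights lie in $[0,1]$. Put $\kappa=(10m^3)^m$.

**Lemma 4** *The space $W$ is a direct sum of at most $m$ subspaces, called blocks, that are invariant under all generators. The projection onto each block has norm at most $(4m)^m$. On each block, a generator of weight $w$ has spectral radius at most $1-w/\kappa$.*

**Proof:** Start with the single block $W$. Suppose that a generator $A$ violates the last condition on a block $Y$. Sorting its deficits, we find $\alpha\in(0,1]$ such that each deficit is either at most $\alpha/(10m^3)$ or at least $\alpha$, and both kinds occur. Split $Y=Y_1\oplus Y_2$ into the corresponding sums of generalized eigenspaces, with the small deficits on $Y_1$. Both parts are invariant under all generators, by commutativity.

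Let $t=\lceil4m/\alpha\rceil\le5m/\alpha$ and $S=A^{tm}$. On $Y_2$, Lemma 2(c) gives $\|S\|\le6^m\exp(-4m)\le9^{-m}$. On $Y_1$,

$$|\det S|\ge\bigl(1-\alpha/(10m^3)\bigr)^{tm^2}\ge\tfrac12,$$

so $\|S^{-1}\|\le2m$ there, by Lemma 2(a). For $x=x_1+x_2$ with $x_i\in Y_i$, it follows that

$$\|x_1\|\le2m\|x_1S\|\le2m\bigl(\|x\|+9^{-m}\|x_2\|\bigr)\le2m\|x\|+\tfrac14\bigl(\|x\|+\|x_1\|\bigr).$$

Thus $\|x_1\|\le3m\|x\|$ and $\|x_2\|\le4m\|x\|$.

Repeat until no violation remains. There are at most $m-1$ splits, and each final projection is a composition of projections of norm at most $4m$. $\square$

For a block $Y$, let $p_Y$ be the component of $p_*$ in $Y$. Let $\mathcal A_Y$ be the unital complex algebra generated by the generators on $Y$. The map $A\mapsto p_YA$ from $\mathcal A_Y$ to $Y$ is onto by the definition of $W$, and is therefore one-to-one by commutativity. Hence $\dim\mathcal A_Y=\dim Y$.

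The group $\mathcal U_Y=\{U\in\mathcal A_Y:U^L=I\}$ is simultaneously diagonalizable, so it embeds in $\mathbb Z_L^{\dim Y}$. Put $D=32Lm^5$.

**Lemma 5** *Let $0<\eta\le1$, $\rho=\eta/(2Dm)$, and $H=4Dm(14/\rho)^{m+1}$. For each generator $A$ of weight $w$ on a block $Y$, there are $U\in\mathcal U_Y$ and $X\in\mathcal A_Y$ such that, on $Y$,*

$$\|U\exp X-A\|\le\eta w\qquad\text{and}\qquad\|X\|\le Hw.$$

*For $A=I$, we can take $U=I$ and $X=0$.*

**Proof:** Lemmas 3 and 2(b) give $\|A^L-I\|\le Dw$. If $Dw\le1/2$, define $X=L^{-1}\log(A^L)$ by the power series, and put $U=A\exp(-X)$. Then $U^L=I$, $U\exp X=A$, and $\|X\|\le2Dw$. This case includes $A=I$.

Suppose $Dw>1/2$. A closed interval of length $2m\rho$ cannot be covered by $m$ open intervals of length $2\rho$. So some $y\in[-m\rho,m\rho]$ is at distance at least $\rho$ from the imaginary part of every eigenvalue of $A$. Put $A'=A-\mathrm iyI$. Then $\|A'-A\|\le m\rho\le\eta w$, and every eigenvalue $z$ of $A'$ has $|z|\le2$ and $|\operatorname{Im}z|\ge\rho$.

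Take $U=I$, and let $X$ be the principal logarithm of $A'$, which is a polynomial in $A'$. It is given by the Cauchy integral around the rectangle $[-3,3]\times[\rho/2,3]$ and its mirror image in the real axis. These contours have total length at most $36$. On them, $|\log z|\le3/\rho$ and $\|zI-A'\|\le7$, and the distance to the spectrum is at least $\rho/2$. Lemma 2(a) bounds the resolvent by $m(14/\rho)^m$. Therefore $\|X\|\le2m(14/\rho)^{m+1}\le Hw$. $\square$

### 3.4 Constructing the Adders

**Proof of Theorem 1:** Set

$$\beta=\frac{\delta}{5m(4m)^m},\quad \ell=\log\frac{6^m}{\beta},\quad T=m(\kappa\ell+1),\quad T'=\frac{T}{\beta^2},\quad\eta=\frac{\beta}{2T'}.$$

Take $H$ from Lemma 5, and set

$$\tau=\frac{\beta^4}{4m^2HT'},\qquad q=\frac{2(HT'+1)}{\tau}.$$

All these numbers depend only on $m$ and $\delta$, and $q>1/\beta>m^m\ge2m$. By a *register* we mean a cyclic group of prime order greater than $q$.

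*Contributions to a block.* Fix a block $Y$ and a real Auerbach basis $(b_i)$ of $\mathcal A_Y$. The basis has $2\dim Y$ elements. For $j\notin B$, let $A_j$ be the restriction of $K_{j,c_j}$ to $Y$, and let $w_j$ be its weight. Take $U_j$ and $X_j=\sum_ix_{ji}b_i$ from Lemma 5. Using its own independent randomness, cause $j$ makes three contributions.

1. It contributes $U_j$ to $\mathcal U_Y$.
2. For each $i$, it rounds $x_{ji}/\tau$ up or down to an integer $z_{ji}$ with mean $x_{ji}/\tau$, and adds $z_{ji}$ to the $i$th *coordinate register*.
3. With probability $\beta w_j/T$, it *fires* and adds a uniform residue to a *flag register*. Otherwise it adds zero.

The flag simulates a noisy-or by a random sum, a device familiar from Razborov (1987). A cause in its distinguished state contributes the identity in all three places.

From the totals we form an operator $\hat\Pi_Y$. If the flag is nonzero, we put $\hat\Pi_Y=0$. Otherwise, we read each coordinate register as the integer $Z_i$ of least absolute value, and put

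$$\hat\Pi_Y=U\exp\Bigl(\tau\sum_iZ_ib_i\Bigr),\qquad U=\prod_{j\notin B}U_j.$$

*Accuracy on a block.* Fix $c$, and write $\Pi_Y=\prod_{j\notin B}A_j$ and $w=\sum_{j\notin B}w_j$. We claim that

$$\Pr\bigl(\|\hat\Pi_Y-\Pi_Y\|>3\beta\bigr)\le2\beta.\tag{4}$$

First, if $w\ge T$, then zero is an accurate output. Since each $w_j\le1$, we can form $m$ disjoint sets of causes, each of total weight at least $\kappa\ell$. By Lemma 4 and commutativity, the product over each set has spectral radius at most $\exp(-\ell)$. Lemma 2(c) gives $\|\Pi_Y\|\le6^m\exp(-\ell)=\beta$.

Second, if $w\le T'$, then the exponential formula is accurate with probability at least $1-\beta$. To see this, put $X=\sum_jX_j$. Then $\|X\|\le HT'$ and

$$\|U\exp X-\Pi_Y\|\le\prod_j(1+\eta w_j)-1\le\exp(\beta/2)-1\le\beta.$$

Unbiased rounding of a real number $x$ has variance at most $|x|$. Hence $\tau\sum_jz_{ji}$ has variance at most $\tau\sum_j|x_{ji}|\le\tau HT'$. For $\hat X=\tau\sum_{i,j}z_{ji}b_i$, we get

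$$\mathbb E\|\hat X-X\|\le2m\sqrt{\tau HT'}=\beta^2.$$

By Markov's inequality, $\|\hat X-X\|\le\beta$ with probability at least $1-\beta$. In that event, $|\sum_jz_{ji}|\le\|\hat X\|/\tau\le q/2$, so every coordinate register is read correctly. Because the algebra is commutative,

$$\|U\exp\hat X-\Pi_Y\|\le(1+\beta)(\exp\beta-1)+\beta\le3\beta.$$

It remains to check that the flag selects an accurate output. If $w<T$, some cause fires with probability at most $\beta$. If $T\le w\le T'$, both of the preceding estimates apply. If $w>T'$, no cause fires with probability at most $\exp(-1/\beta)\le\beta$. Given that some cause fires, the flag is uniform and is zero with probability less than $\beta$. Equation 4 follows in all three cases.

*The table.* Each cause $j\in B$ draws a random map $F_j:E\to E$, with $F_j(u)$ distributed as row $u$ of $K_{j,c_j}$. This is the usual functional encoding of a table (Druzdzel and Simon, 1993). The cause writes the index of its map into a register of its own, with index zero for the identity.

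The table $R$ computes $\hat p=\sum_Yp_Y\hat\Pi_Y$ and replaces it by a probability vector nearest in $\ell_1$. It draws a state from that vector and applies the maps $F_j$, $j\in B$, in index order. On totals that cannot occur, $R$ is arbitrary.

Let $c'$ be $c$ with the causes in $B$ reset to $*$, so that $p_{c'}=\sum_Yp_Y\Pi_Y$. By Lemma 4 and Equation 4, we have $\|\hat p-p_{c'}\|_1\le3m(4m)^m\beta$, except with probability at most $2m\beta$. Passing to a nearest probability vector at most doubles this distance, and total variation is half the $\ell_1$ distance. The law of the drawn state is therefore within total variation

$$3m(4m)^m\beta+2m\beta\le\delta$$

of $p_{c'}$. The independent maps $F_j$ carry $p_{c'}$ to $p_c$ and do not increase total variation.

*The group.* The groups $\mathcal U_Y$ together embed in $\mathbb Z_L^m$. We use at most $2m$ coordinate registers, $m$ flags, and $2m$ registers for $B$. Give them the first $5m$ primes $q_1,\ldots,q_{5m}$ above $q$ as their orders. These primes do not divide $L$, and are at most $2^{5m+1}q$ by Bertrand's postulate. By the Chinese remainder theorem, we may take

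$$\Gamma=\mathbb Z_L^{m-1}\times\mathbb Z_{Lq_1\cdots q_{5m}}.$$

The logarithms of $D$, $1/\beta$, $T'$, and $1/\eta$ are $O(m\log m+\log(1/\delta))$. Thus $\log q=O(m^2\log m+m\log(1/\delta))$, and the bound on $|\Gamma|$ follows. $\square$

Theorem 1 has a converse once we allow the effect to be observed through noise.

**Corollary 1** *For any family of conditional tables, with no bound on the number of causes, the following are equivalent.*

*(i) For every $\delta>0$, there is an $m$ such that each member is, at every configuration, within total variation $\delta$ of a table $p_cO$, where $p$ is causally independent with $m$ effect states and $O$ is a stochastic matrix.*

*(ii) For every $\delta>0$, there is one finite abelian group over which each member has a representation with error $\delta$.*

**Proof:** Given (i) with error $\delta/2$, apply Theorem 1 with error $\delta/2$ and replace $R$ by $RO$. Given (ii), take the sum as the effect and put $O=R$. The transition matrices are convolutions on an abelian group. They commute, so Equation 1 holds. $\square$

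## 4 Classes of Causally Independent Interaction

We can now compare four classes, each contained in the one before.

1. **Causal independence:** Equation 1 holds.
2. **Pathwise causal independence:** The initial state $e_0$ is constant, and there are independent noise variables $\epsilon_j$. Cause $j$ applies a map of $E$ determined by $(c_j,\epsilon_j)$, which is the identity when $c_j=*$. For all values of the causes and the noise, every ordering gives the same effect. This is the setting in which the argument of Heckerman and Breese applies.
3. **One operation on the effect states:** The effect is $e'_1\star\cdots\star e'_n$ for a commutative and associative operation $\star$ with identity $e_0$.
4. **Noisy addition:** The operation $\star$ is that of an abelian group.

By Corollary 1, these classes approximate the same families of tables when the effect is hidden. When the effect is observed, the example in Section 2 separates the first two. The next theorem measures the gap between the second and the third. It replaces all but a bounded number of the functions in Equation 2 by one operation.

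**Theorem 2** *For every pathwise causally independent interaction, there are a set $B$ of at most $2m-2$ causes and a commutative and associative operation $\star$ on a subset of $E$, with identity $e_0$, such that the joint effect $e_{\bar B}$ of the causes outside $B$ is the $\star$-product of their individual effects. Moreover, $e$ is a function of $e_{\bar B}$ and $(e'_j)_{j\in B}$. For some interactions, every such $B$ has at least $\lfloor m/2\rfloor-1$ elements.*

**Proof:** Regard $(c_j,\epsilon_j)$ as the state of a cause in a deterministic interaction. Lemma 1 applies, since its proof places no restriction on the state sets of the causes. The maps of the causes outside $B$ then preserve the reachable states and commute on them. For compositions $F,G$ of these maps, define

$$F(e_0)\star G(e_0)=F(G(e_0))=G(F(e_0)).$$

The two expressions show that the result depends only on $F(e_0)$ and $G(e_0)$. The operation inherits commutativity, associativity, and its identity from composition. By construction, it gives $e_{\bar B}$.

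Any set of causes can be introduced first. Changing the values in that set while preserving its joint effect therefore leaves $e$ unchanged. Applying this to each member of $B$ in turn, and then to the complement of $B$, proves the second assertion.

For the lower bound, let $k=\lfloor m/2\rfloor-1$. Use the states $e_0$, $\top$, and $u_i,v_i$ for $i\le k$, with one unused state if $m$ is odd. For each $i$, take a pair of causes with active values $u_i$ and $v_i$. The first sends $e_0,u_i,v_i$ to its own value. The second sends $e_0$ to its own value and fixes $u_i,v_i$. Both send all other states to $\top$.

If active causes occur in two different pairs, the effect is $\top$. Within one pair, the first cause prevails in either order. So the interaction is pathwise causally independent. If both causes of pair $i$ were outside $B$, we would have $u_i\star v_i=u_i$ and $v_i\star u_i=v_i$, contradicting commutativity. $\square$

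## 5 Causal Independence and State-Space Size

Replacing a table in a belief network by the representation of Theorem 1 changes the joint distribution by at most $\delta$ in total variation. The additions can then be arranged along any binary tree. The price is the hidden state space. In this section, we show how much of that price is unavoidable, even with an arbitrary commutative monoid.

### 5.1 The Number of Adders

**Theorem 3** *Let $k=\lfloor m/2\rfloor$ and $\delta<1/2$. There is a sequence of causally independent interactions, with binary causes and $m$ effect states, that has the following property. If infinitely many of them have representations over a finite commutative monoid $M$ with error $\delta$, then $|M|\ge2^{(1-2\delta)k}$. If $M$ is a product of $r$ cyclic groups, then also $r\ge(1-2\delta)k$.*

**Proof:** Use the states $(i,b)$ with $i\le k$ and $b\in\{0,1\}$, and one unused state if $m$ is odd. Let $p_*$ be uniform on the states $(i,0)$. A cause of type $i$ exchanges $(i,0)$ and $(i,1)$. The $N$th interaction has $N$ causes of each type. Write $p_a$ for the distribution when $a_i$ causes of type $i$ are active. Then $d_{\rm TV}(p_a,p_{a+v})$ is the fraction of coordinates of $v$ that are odd.

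For each $t$, a sufficiently large $N$ supplies $t$ causes of each type whose contribution laws are within $1/t$ of each other. Letting $t\to\infty$ and using compactness, we obtain laws $\mu_1,\ldots,\mu_k$ on $M$ and a table $R$ such that

$$d_{\rm TV}(\mu_1^{a_1}\cdots\mu_k^{a_k}R,\ p_a)\le\delta\quad\text{for all }a\in\mathbb N^k,\tag{5}$$

where products of laws are convolutions.

Let $M_0$ be the submonoid generated by the supports of the $\mu_i$, and let $\iota$ be the sum of its idempotents. Every element of $M_0$ has an idempotent positive multiple, so $G=\iota+M_0$ is a group with identity $\iota$. As $\min a_i\to\infty$, the draws contain a subcollection summing to $\iota$ with probability tending to one. We may therefore add $\iota$ to every draw, at a cost of $o(1)$ in Equation 5, and regard each $\mu_i$ as a law on $G$.

Choose $g_i$ in the support of $\mu_i$. Let $G_0$ be generated by all differences $x-g_i$, with $x$ in the support of $\mu_i$ and $i\le k$. For each nontrivial character of $G_0$, its mean on $x-g_i$ has modulus less than one for some $i$. Hence the law of the sum of the draws, minus $\sum a_ig_i$, tends to the uniform law on $G_0$.

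Let $\Lambda=\{v\in\mathbb Z^k:\sum v_ig_i\in G_0\}$. For $v\in\Lambda$, the distance between the laws of the sums at $a$ and $a+v$ tends to zero. By Equation 5, $v$ has at most $2\delta k$ odd coordinates. A subspace of $\mathbb Z_2^k$ of dimension $s$ contains a vector with at least $s$ ones, so $\Lambda$ modulo $2$ has dimension at most $2\delta k$.

Thus $\mathbb Z^k/\Lambda$, which embeds in $G/G_0$, maps onto $\mathbb Z_2^{s}$ for some $s\ge(1-2\delta)k$. This bounds $|M|$. If $M$ is a group, then $G$ is a subgroup. The bound on $r$ follows because subgroups and quotients of an abelian group with $r$ generators need at most $r$ generators. $\square$

In particular, for $\delta<1/m$, the $m$ cyclic groups in Theorem 1 cannot be replaced by fewer than $\lfloor m/2\rfloor$, however large their fixed orders are.

### 5.2 Exact Representations

**Theorem 4** *Every causally independent interaction has a representation with zero error over the cyclic group of order $(n+1)^{m^m-1}$. On the other hand, for every $n$ there is a causally independent interaction with $n$ binary causes, three effect states, and a constant initial state for which zero error requires $|M|\ge n$.*

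**Proof:** Let every cause draw a random map $F_j$ as in Section 3.4. It contributes zero for the identity, and $(n+1)^{i-1}$ for the $i$th of the other $m^m-1$ maps. The sum reveals how often each of these maps was drawn. The table draws a state from $p_*$ and applies the maps in uniformly random order. The result has the same law as applying $F_1,\ldots,F_n$ in an independent uniform ordering. By Equation 1, this law is $p_c$.

For the lower bound, take states $0,1,2$ and start at $0$. Each active cause sends $0$ to $1$ and fixes $2$. It leaves $1$ in place with probability $\alpha\in(0,1)$, and otherwise sends it to $2$. With $a\ge1$ active causes, the probability of state $1$ is $\alpha^{a-1}$.

Suppose there is an exact representation with $|M|<n$. Regard the law $\mu_j$ of an active contribution as an element of the convolution algebra $\mathbb C[M]$. In the algebra $\mathbb C[M]\times\mathbb C\times\mathbb C$, put $x_j=(\mu_j,\alpha,0)$, and define

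$$\psi(\mu,u,v)=\sum_{g\in M}\mu(g)R(g)(1)-\frac{u-v}{\alpha}.$$

By exactness, every product of distinct $x_j$, including the empty product, lies in $\ker\psi$. This kernel has dimension $|M|+1$.

Let $V_S$ be the span of these products with indices in $S$. The selection in Lemma 1 stops with $|S|\le|M|<n$. So there is a $j\notin S$ with $V_Sx_j\subseteq V_S$, and $\psi$ vanishes on all polynomials in $x_j$.

One such polynomial is the spectral idempotent of $x_j$ for the eigenvalue $\alpha$. It has the form $(\pi,1,0)$, with $\pi$ idempotent in $\mathbb C[M]$. From $\psi(\pi,1,0)=0$, we obtain $\|\pi\|_1\ge1/\alpha$. But there are only finitely many monoids with fewer than $n$ elements, and a finite-dimensional commutative algebra has only finitely many idempotents. For $\alpha$ sufficiently small in terms of $n$, this is a contradiction. $\square$

The bound is sharp to within one for this example, because counting the active causes takes $n+1$ states.

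## 6 Conclusions

The temporal definition of causal independence does not make the effect a function of the individual effects. It does make the effect, to any accuracy, a noisy observation of a sum in a group that depends only on the accuracy and the number of effect states. A linear number of modular adders is necessary and sufficient, and no fixed finite commutative monoid achieves zero error.

Two quantitative gaps remain. For fixed error below $1/2$, the number of hidden bits required lies between $\Omega(m)$ and $O(m^3\log m)$. For zero error and $m\ge3$, the number of hidden states required lies between $n$ and $(n+1)^{m^m-1}$.
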